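# A SHORT PROOF THAT REGULAR TREE LANGUAGES ARE LEARNABLE FROM CORRECTION AND EQUIVALENCE QUERIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of C. I. Tîrnăucă and C. Tîrnăucă that regular tree languages can be learned in polynomial time from correction and equivalence queries. It rests on one observation: the contexts met while a wrong conjecture reads a counterexample separate two trees that were not separated before. If the target has $n$ states and $c$ distinct corrections, then $n-c+1$ equivalence queries suffice, and the result on injective languages becomes the case $c=n$. The same count applies to the original algorithm $L_{RTL}C$. We also show that the theorem on observation tables used in the original proof is false as stated, and we prove a corrected version.

*Keywords:* regular tree languages, learning from queries, correcting context, partition refinement

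## 1. Introduction

Angluin [1] showed in 1987 that membership and equivalence queries suffice to identify a regular language in polynomial time. Sakakibara [14] carried her method over to skeletal tree automata, and Drewes and Högberg [5] to all regular tree languages. This line of work is surveyed in [4].

Becerra-Bonache, Dediu and Tîrnăucă [3] replaced the membership query by a *correction query*, whose answer is the least way of completing a string to a member of the language. The tree version is due to C. I. Tîrnăucă and C. Tîrnăucă [15]. Their main result is that the minimal recognizer of a regular tree language can be learned in polynomial time from corrections and at most $n$ equivalence queries, where $n$ is its number of states. Their proof keeps an observation table closed, consistent and complete, and uses four lemmas to argue that each conjecture is the unique smallest recognizer agreeing with the table. A separate induction shows that injective languages need no equivalence queries.

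A correction reveals membership, so learnability also follows from the work on membership queries. The shortest arguments we know there are of two kinds. Rivest and Schapire [13], and for trees Drewes and Högberg [5], keep the rows of the table distinct, search the counterexample for a faulty transition, and show that it yields a new state. Van Heerdt, Sammartino and Silva [8] keep the consistency test and show, for strings, that a counterexample violates it. A categorical treatment that covers trees is given in [7].

The proof below needs neither the consistency test nor the search. It also never has to show that a conjecture agrees with the table or has more states than its predecessor. Progress is measured by one number: the number of classes into which the current experiments divide the set of *all* trees. This number starts at the number $c$ of distinct corrections, cannot exceed $n$, and rises with every counterexample (Lemma 3). The main result, the sharper bound $n-c+1$ and the result on injective languages follow together.

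The ingredients are not ours. Following membership along the computation on a counterexample is the idea of [13, 5]. Adding all the resulting experiments at once was done for strings by Maler and Pnueli [9]. Counting refinements goes back to Moore [12], and chains of quotients of the target are one of the two progress measures in [7]. For strings, Mitrana and Tîrnăucă [11] bounded the number of equivalence queries in terms of the repetitions among corrections. Our contribution is to combine these ideas so that the rest of the usual argument can be dropped.

The new proof also closes a gap. The intermediate Theorem 2 of [15] is false as stated, so the original algorithm needs another justification, which we supply.

Section 2 fixes the notation. Section 3 contains the whole proof of the main result, with an example, and Section 4 deduces the injective case. Section 5, on which the earlier sections do not depend, treats the original algorithm and the theorem on its tables. Section 6 concludes.

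## 2. Preliminaries

We keep most of the notation of [15].

### 2.1. Trees

Let $\Sigma$ be a finite ranked alphabet with largest rank $r$. We write $\Sigma_k$ for its symbols of rank $k$ and assume $\Sigma_0\neq\emptyset$. The set of trees over $\Sigma$ is $T_\Sigma$, and $sub(t)$ is the set of subtrees of $t$. For $S\subseteq T_\Sigma$ put
$$S\Sigma=\{f(s_1,\dots,s_k)\mid k\ge 0,\ f\in\Sigma_k,\ s_1,\dots,s_k\in S\}.$$

A *context* is a term over $\Sigma\cup\{\xi\}$ with exactly one occurrence of the new constant $\xi$. Its *depth* is the distance from the root to $\xi$. If $t$ is a tree or a context, $t\cdot p$ is the result of substituting $t$ for $\xi$ in the context $p$. This product is associative.

In statements about running time, queries and corrections are stored with equal subterms shared, that is, as directed acyclic graphs (cf. [10]). Two terms can then be tested for equality, bottom-up, in time polynomial in their numbers of distinct subterms. Some such convention is also needed in [15], where the comparison of two table entries counts as one step. Indeed, the language consisting of the full binary tree of height $h$ has $h+2$ states, while the correction of its leaf has $2^{h+1}-1$ nodes.

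### 2.2. Tree Recognizers

A *recognizer* $A=(Q,\Sigma,\delta,F)$ has a finite set $Q$ of states, final states $F\subseteq Q$, and maps $\delta_k:Q^k\times\Sigma_k\to Q$. It evaluates trees by
$$\delta(f(t_1,\dots,t_k))=\delta_k(\delta(t_1),\dots,\delta(t_k),f)$$
and accepts $T(A)=\{t\mid\delta(t)\in F\}$. Languages of this form are called *regular*.

For $T\subseteq T_\Sigma$, write $s\equiv_T t$ if $s\cdot p\in T\Leftrightarrow t\cdot p\in T$ for all contexts $p$. In that case also $s\cdot p\equiv_T t\cdot p$ for all $p$. We use the Myhill-Nerode theorem for trees [6]: if $T$ is regular, the number of classes of $\equiv_T$ is the least number of states of a recognizer of $T$, and a recognizer $A_T$ of $T$ with that many states is unique up to isomorphism.

### 2.3. Knuth-Bendix Orders

Order $\Sigma\cup\{\xi\}$ totally, with $\xi$ first, and give the symbols non-negative weights. The weight of $\xi$ must be positive, no constant may be lighter than $\xi$, and a unary symbol of weight $0$ must come last. The *Knuth-Bendix order* $<$ compares two terms by total weight, then by root symbol, and then, recursively, by the leftmost arguments in which they differ.

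It is a well-order with least element $\xi$, and replacing an occurrence of a subterm by a smaller term makes the whole term smaller [2, Section 5.4]. Our proofs use nothing else about it.

## 3. Learning from Corrections

Fix a regular target language $T$, and let $n$ be the number of states of $A_T$.

### 3.1. Correcting Contexts

The *correction* $Cor_T(t)$, or simply $Cor(t)$, is the least context $p$ with $t\cdot p\in T$. If there is none, it is a special symbol $\theta$. By definition,
$$Cor(t)=\xi\iff t\in T,\qquad\qquad s\equiv_T t\ \Longrightarrow\ Cor(s)=Cor(t).\tag{1}$$
Let $c$ be the number of values taken by $Cor$, so that $1\le c\le n$.

A *correction query* (CQ) on a tree $t$ is answered by $Cor(t)$. An *equivalence query* (EQ) on a recognizer $A$ is answered by "yes" if $T(A)=T$. Otherwise it is answered by a *counterexample*, an arbitrary tree lying in exactly one of the two languages. Let $m$ bound the number of nodes of the counterexamples received.

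**Theorem 1** *There is a learner which, for every regular tree language $T$, returns $A_T$ up to isomorphism after at most $n-c+1$ EQs and at most $|\Sigma|\,n^r(1+m(n-c))$ CQs. For fixed $r$, its running time is polynomial in $|\Sigma|$, $n$ and $m$.*

Both query bounds are at least as good as those of [15], where the bound on CQs has degree $r$ in $m$. The proof uses two lemmas. The first is needed only for the running time.

**Lemma 2** *Let $p=Cor(t)$ be a context. Every subterm of $p$ without $\xi$ is the least tree in its $\equiv_T$-class, and at most $n$ subterms of $p$ contain $\xi$. Hence $p$ has at most $2n$ distinct subterms.*

*Proof.* Otherwise, either $p$ has a subterm $u$ without $\xi$ that is equivalent to a tree $v<u$, or $p$ has subterms $v<u$ containing $\xi$ with $t\cdot u\equiv_T t\cdot v$. In both cases, replacing an occurrence of $u$ by $v$ gives a context $p'<p$ with $t\cdot p'\in T$, a contradiction. □

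### 3.2. Conjectures and Their Computations

For a finite set $E$ of contexts with $\xi\in E$, define an equivalence on the whole of $T_\Sigma$ by
$$s\sim_E t\iff Cor(s\cdot e)=Cor(t\cdot e)\ \text{ for all } e\in E.$$
Then $s\equiv_T t$ implies $s\sim_E t$, which in turn implies $Cor(s)=Cor(t)$. Therefore
$$c\ \le\ \text{number of classes of}\sim_E\ \le\ n.\tag{2}$$

Let $S$ be a finite set of trees. The pair $(S,E)$ is *closed* if for every $x\in S\Sigma$ there is a tree $\overline{x}\in S$ with $x\sim_E\overline{x}$. Any choice of these trees defines a recognizer
$$H(S,E)=(S,\Sigma,\delta,S\cap T),\qquad \delta_k(s_1,\dots,s_k,f)=\overline{f(s_1,\dots,s_k)}.$$

Since the states are trees, the computation on an input $t$ rewrites $t$ into the tree $\delta(t)$. Visit the nodes of $t$ in postorder. When a node is reached, its arguments have already been replaced by their states, so the subtree now standing there is some $x\in S\Sigma$. Replace it by $\overline{x}$. Each step thus has the form
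$$x\cdot p\ \longrightarrow\ \overline{x}\cdot p$$
for a context $p$. Let $ctx(t)$ be the set of these contexts, one for each node of $t$.

**Lemma 3** *If $t$ is a counterexample to $H(S,E)$, then $\sim_{E\cup ctx(t)}$ is strictly finer than $\sim_E$.*

*Proof.* The recognizer accepts $t$ if and only if $\delta(t)\in T$, so exactly one of the trees $t$ and $\delta(t)$ is in $T$. Hence some step $x\cdot p\to\overline{x}\cdot p$ has exactly one side in $T$. By (1), $Cor(x\cdot p)\ne Cor(\overline{x}\cdot p)$, although $x\sim_E\overline{x}$. □

### 3.3. The Learner

**Algorithm 1** Learning by Refinement

```
1: S := ∅;  E := {ξ};
2: loop
3:    while some x ∈ SΣ has no ~_E-equivalent in S do S := S ∪ {x};
4:    if the EQ on H(S,E) is answered "yes" then return H(S,E);
5:    E := E ∪ ctx(t), where t is the counterexample;
6: end loop
```

The Learner obtains the values $Cor(x\cdot e)$, for $x\in S\Sigma$ and $e\in E$, by CQs and stores them. As $S\subseteq S\Sigma$ and $\xi\in E$, they suffice for lines 3 and 4.

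*Proof of Theorem 1.* A tree added in line 3 is not $\equiv_T$-equivalent to any tree added earlier. So $|S|\le n$ throughout, and line 3 always ends with a closed pair. By Lemma 3 and (2), at most $n-c$ counterexamples are received. The recognizer returned accepts $T$ and has at most $n$ states, so it is isomorphic to $A_T$.

The number of CQs is at most the final value of $|S\Sigma|\cdot|E|$, where $|S\Sigma|\le|\Sigma|n^r$ and $|E|\le 1+m(n-c)$.

For the running time, note that $S$ contains all subtrees of its members. A context in $ctx(t)$ consists of nodes of $t$ with $\xi$ and members of $S$ attached. So every query has at most $m+n+1$ distinct subtrees, and by Lemma 2 every answer has at most $2n$ distinct subterms. For fixed $r$, the algorithm builds and compares polynomially many such terms. □

### 3.4. Running Example

Let $\Sigma=\{a/0,b/0,d/0,g/2\}$ and $T=\{b,d,g(a,d)\}$. The correction of $a$ is $g(\xi,d)$, that of each member of $T$ is $\xi$, and all others are $\theta$. Here $c=3$ and $n=4$.

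Line 3 may first produce $S=\{a,d,g(a,a)\}$. Then $\overline{b}=d$, and the conjecture wrongly accepts $g(a,b)$ through the computation
$$g(a,b)\to g(a,b)\to g(a,d)\to d.$$
The contexts of the three steps are $g(\xi,b)$, $g(a,\xi)$ and $\xi$. The second one separates $b$ from $d$. Line 3 can now add $b$ to $S$, and the second conjecture is correct.

## 4. Injective Languages

The language $T$ is *injective* if $Cor(s)=Cor(t)$ implies $s\equiv_T t$, that is, if $c=n$.

**Corollary 4** *An injective regular tree language can be learned with no EQ and at most $|\Sigma|n^r$ CQs.*

*Proof.* Since $n-c+1=1$, the first conjecture of Algorithm 1 is correct and can be returned without being submitted. □

Algorithm 1, stopped at this point, is the algorithm $L_{RTL}C^{inj}$ of [15].

## 5. The Original Algorithm

### 5.1. Correctness of $L_{RTL}C$

Two trees have the same row in the table of [15] exactly when they are $\sim_E$-equivalent. We therefore identify the row of $t$ with its class $[t]$. Let $Composed(S)$ be the set of contexts of depth one whose arguments other than $\xi$ lie in $S$. Let $trees(p)$ be the set of subtrees branching off the path from the root of $p$ to $\xi$, and put $trees(\theta)=\emptyset$.

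The algorithm $L_{RTL}C$ starts from $S=\{a\}$, with $a\in\Sigma_0$, and $E=\{\xi\}$. It has four kinds of steps.

- CLOSURE: if $x\in S\Sigma$ has no $\sim_E$-equivalent in $S$, add $x$ to $S$.
- CONSISTENCY: if $s,s'\in S$, $p\in Composed(S)$ and $e\in E$ satisfy $s\sim_E s'$ and $Cor(s\cdot p\cdot e)\ne Cor(s'\cdot p\cdot e)$, add $p\cdot e$ to $E$.
- COMPLETENESS: if $trees(Cor(s\cdot e))\not\subseteq S$ for some $s\in S$ and $e\in E$, add the missing trees to $S$.
- EQUIV: if no other step applies, submit the recognizer $A(S,E,Cor)$ defined below. Return it on "yes". On a counterexample $t$, add $sub(t)$ to $S$.

The order of the first three steps will not matter. The table is called *consistent* if the second step does not apply, and *complete* if the third does not. In a consistent table, changing one argument at a time gives
$$f(s_1,\dots,s_k)\sim_E f(s_1',\dots,s_k')\quad\text{whenever } s_i,s_i'\in S \text{ and } s_i\sim_E s_i' \text{ for all } i.\tag{3}$$
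So a closed and consistent table defines a recognizer $A(S,E,Cor)$. Its states are the classes $[s]$ with $s\in S$, the final ones are those contained in $T$, and $\delta_k([s_1],\dots,[s_k],f)=[f(s_1,\dots,s_k)]$.

The count (2) applies to this algorithm too. The role of Lemma 3 is played by the tree version of [8, Proposition 4.4], which is the induction in the next proof.

**Theorem 5** *$L_{RTL}C$ returns $A_T$ up to isomorphism after at most $n-c+1$ EQs, with $|E|\le n-c+1$ and $|S|\le 2n+m(n-c)$. For fixed $r$, its running time is polynomial in $|\Sigma|$, $n$ and $m$.*

*Proof.* A CONSISTENCY step strictly refines $\sim_E$, so by (2) there are at most $n-c$ such steps. We claim that one occurs between any two consecutive EQs.

Suppose not, and let $t$ be the counterexample to the first conjecture $A(S,E,Cor)$. The table at the second EQ is consistent and has the form $(S',E)$ with $S\cup sub(t)\subseteq S'$. Then the first conjecture satisfies $\delta(u)=[u]$ for all $u\in sub(t)$, by induction. Indeed, if $u=f(u_1,\dots,u_k)$ and $[u_i]=\delta(u_i)=[s_i]$ with $s_i\in S$, then $\delta(u)=[f(s_1,\dots,s_k)]=[u]$ by (3) for $S'$. Thus $t$ is accepted if and only if $t\in T$, a contradiction.

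So there are at most $n-c$ counterexamples. CLOSURE adds at most $n-1$ trees, since each lies in a $\equiv_T$-class not yet met by $S$. COMPLETENESS adds at most $n$ trees, even when their subtrees are counted, by Lemma 2. Hence the algorithm halts after $O(n)$ steps, with the stated bounds on $E$ and $S$. Its output accepts $T$ and has at most $n$ states by (2), so it is isomorphic to $A_T$.

The same count shows that the members of $S$ have at most $2n+m(n-c)$ distinct subtrees altogether. Each member of $E$ is a product of fewer than $n$ members of $Composed(S)$. With Lemma 2, all queries and answers therefore have polynomial size. For fixed $r$ the table has polynomially many entries, and each step can be found by exhaustive search. □

### 5.2. Observation Tables

In [15], $S$ is required to contain the subtrees of its members, and each $e\in E\setminus\{\xi\}$ must have the form $p\cdot e'$ with $p\in Composed(S)$ and $e'\in E$. We assume both conditions in this subsection, so that $S\subseteq S\Sigma$. A recognizer $B$ is *consistent with $Cor$* if
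$$Cor_{T(B)}(x\cdot e)=Cor_T(x\cdot e)\quad\text{for all } x\in S\Sigma,\ e\in E.$$

Theorem 2 of [15] makes two assertions about a closed, consistent and complete table. The first is that $A=A(S,E,Cor)$ is consistent with $Cor$. The second is that every recognizer consistent with $Cor$ is isomorphic to $A$ or has more states. The first assertion fails, for two independent reasons.

**Example 1** Take the language of Section 3.4, any order with $g(\xi,b)<g(\xi,d)$, and the table $S=\{a,d,g(a,a)\}$, $E=\{\xi\}$. Each value of $Cor$ occurs exactly once on $S$, so the table is closed and consistent. It is complete because $d\in S$. Since $[b]=[d]$, the recognizer $A$ accepts $g(a,b)$. Hence
$$Cor_{T(A)}(a)\le g(\xi,b)<g(\xi,d)=Cor_T(a).$$
As the roles of $b$ and $d$ in $T$ can be exchanged, no choice of order avoids this.

**Example 2** The conjecture may even reject a corrected tree. Let $\Sigma=\{a/0,b/0,d/0,h/1,g/2\}$, give every symbol and $\xi$ weight $1$, and let
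$$T=\{g(a,h(b)),\ g(h(b),a),\ g(d,a)\}.$$
The corrections other than $\xi$ and $\theta$ are
$$Cor(a)=g(d,\xi),\qquad Cor(b)=g(a,h(\xi)),\qquad Cor(d)=Cor(h(b))=g(\xi,a).$$
Take $S=\{a,b,d,g(d,a),h(a)\}$ and $E=\{\xi\}$. Again each value of $Cor$ occurs exactly once on $S$, and the table is complete because $a,d\in S$. But $\delta(h(b))=[d]$, so $\delta(b\cdot Cor(b))=[g(a,d)]$, which is not final.

The cause in Example 2 is that substitution for $\xi$ does not preserve the order, contrary to Remark 1(2) of [15]. We have $g(\xi,a)<g(a,\xi)$, whereas $g(h(\xi),a)>g(a,h(\xi))$. Both tables can be reached by $L_{RTL}C$ through CLOSURE steps alone.

The second assertion is true. The first becomes true if corrections are read as labels of the states, $Cor([s]):=Cor(s)$, instead of being recomputed from $T(A)$. Call a reachable state a *sink* if no context leads from it to a final state.

**Proposition 6** *Let the table be closed, consistent and complete, and let $A=A(S,E,Cor)$.*

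1. *$Cor(\delta(x\cdot e))=Cor(x\cdot e)$ for all $x\in S\Sigma$ and $e\in E$.*
2. *A state of $A$ is a sink if and only if its label is $\theta$.*
3. *A recognizer that is consistent with $Cor$ and has no more states than $A$ is isomorphic to $A$.*

*Proof.* By induction on $x$, we have $\delta(x)=[x]$ for all $x\in S\Sigma$. In particular, all states are reachable.

1. The case $e=\xi$ has just been settled. If $e=p\cdot e'$ as above, choose $s\in S$ with $s\sim_E x$. Then $\delta(x\cdot e)=\delta((s\cdot p)\cdot e')$ and $Cor(x\cdot e)=Cor((s\cdot p)\cdot e')$. Since $s\cdot p\in S\Sigma$, induction on the depth of $e$ applies.

2. A tree has correction $\theta$ whenever one of its subtrees does. So a transition with an argument labeled $\theta$ leads to a state labeled $\theta$, and all such states are sinks.

   Conversely, suppose that some sink is labeled by a context, and choose one, $[s]$ with $s\in S$, whose label $p$ is least. Then $p\neq\xi$, and completeness gives $p=p_1\cdot p'$ with $p_1\in Composed(S)$. The state $[s\cdot p_1]$ is a sink whose label is a context at most $p'$. But $p'<p$, because $p'$ arises from $p$ by replacing $p_1$ with $\xi$. This contradicts the choice of $p$.

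3. Let $B=(Q',\Sigma,\delta',F')$ be such a recognizer. For $x\in S\Sigma$, the state $\delta'(x)$ determines all the values $Cor_{T(B)}(x\cdot e)$, and hence $[x]$. So $\phi(\delta'(x))=[x]$ defines a map from a subset of $Q'$ onto the state set of $A$. As $B$ has no more states than $A$, this map is a bijection defined on all of $Q'$, and $Q'=\delta'(S)$. For $s_1,\dots,s_k\in S$ we get
$$\phi\big(\delta'_k(\delta'(s_1),\dots,\delta'(s_k),f)\big)=[f(s_1,\dots,s_k)]=\delta_k([s_1],\dots,[s_k],f).$$
Finally, for $s\in S$, each of $\delta'(s)$ and $[s]$ is final exactly when $Cor(s)=\xi$. □

## 6. Concluding Remarks

The correctness of Algorithm 1 and its two query bounds depend only on the properties in (1). They therefore hold for any other notion of correction with these properties, and the running time stays polynomial whenever two answers can be compared in polynomial time. The choice of correction affects the bounds only through the starting value $c$ of the count. Answering $\xi$ on $T$ and $\theta$ elsewhere recovers learning from membership and equivalence queries.

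The exponential dependence on $r$ cannot be removed while the output is a full transition table, since a symbol of rank $r$ has $n^r$ transitions. How the Teacher computes its answers is a separate question, discussed in [15], and plays no part in the proofs above.
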